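# An Iterated-Logarithm Hierarchy for Ideal Refinement under Primary Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nijssen and Kok obtained ideal refinement of Datalog clauses under weak Object Identity (OI) by requiring that primary keys determine every OI-free variable. We find the price of dropping this requirement. Fix a typed bias with at least two constants of each OI-free type, and admit all clauses that satisfy its keys. If an ideal operator exists, the least possible worst-case number of refinements of an $n$-atom clause is polynomial, or $2^{\Theta(\sqrt n)}$, or one of
$$2^{\Theta(n/\log n)},\quad 2^{\Theta(n/\log\log n)},\quad 2^{\Theta(n/\log\log\log n)},\ \ldots$$
Every rate occurs, and the rate can be read from the keys as a nesting depth. The proof rests on matching bounds for an extremal problem on nested sets. These bounds also give the maximum number of lower neighbours of an $\mathcal{EL}$ concept of each fixed role depth, up to a constant factor in the exponent.

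## 1 INTRODUCTION

Many algorithms in Inductive Logic Programming (ILP) search for a clause by repeatedly applying a downward refinement operator. Such an operator is *ideal* if it is locally finite, proper and complete [10]. Under $\theta$-subsumption, unrestricted clausal languages have no ideal operator [5]. Under Object Identity they do [2], but different variables are then forced to denote different objects.

Nijssen and Kok [11] proposed to impose Object Identity on some arguments only. They restrict clauses in two ways. A clause must satisfy the primary keys of the database, and its atoms must have an order in which the keys determine each OI-free variable. Their operator gives each clause polynomially many refinements. The first restriction reflects the data, whereas the second excludes meaningful queries. We ask what it costs to remove the second.

We show that the cost is governed by one integer, the *depth* of the bias, which is defined when the OI-free types form a hierarchy. At depth 0, polynomially many refinements suffice. At depth 1, every ideal operator must give some $n$-atom clause $2^{\Omega(\sqrt n)}$ refinements. At depth $d\ge2$ the exponent is of order $n$ divided by the $(d-1)$-fold logarithm of $n$. Each lower bound is attained up to the constant in the exponent. An adaptation of the classical nonexistence argument shows that the list is exhaustive when every OI-free type has two constants.

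The closest quantitative work that we know concerns the description logic $\mathcal{EL}$, for which Lehmann and Haase [6] constructed an ideal operator. Kriegel [3, 4] described the lower neighbours of a concept recursively. He gave an exponential upper bound on their number, and concepts of size $O(k^2)$ with $2^k$ lower neighbours. His example is the base of our construction. We show that its exponent has the optimal order at role depth 1, and we find the larger optimal exponent at every other fixed depth. The general connection between covers and obstructions in homomorphism orders is due to Nešetřil and Tardif [9].

Section 2 states the problem and Section 3 the main theorem. Section 4 solves the extremal problem, and Section 5 transfers the solution to clauses. Section 6 gives applications, and Section 7 concludes.

## 2 PREREQUISITES AND PROBLEM DESCRIPTION

We use the typed setting of [11, Section 4]. A *bias* $\mathcal B$ has finitely many types, predicates and constants. Each type is either *OI* or *free*. Terms and argument positions have types, which atoms and substitutions respect. Each predicate has a collection of *keys*, which are sets of positions. The set of all positions always counts as a key.

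The head is fixed, so we identify a clause with its body and count head variables as constants. A clause *satisfies the keys* if no two different atoms of one predicate agree on a key. Let $\mathcal L^*(\mathcal B)$ be the language of all such clauses.

Weak OI-subsumption is the following quasi-order. We write $C\preceq D$ if $C\theta\subseteq D$ for a substitution $\theta$ that is injective on the OI terms of $C$. We write $\sim$ for equivalence and $\prec$ for the strict order. A clause is *reduced* if it is not equivalent to a proper subset of itself.

An *ideal operator* $\rho$ computes for each $C$ a finite set of clauses $D\succ C$, such that every $D\succ C$ is reached, up to equivalence, by iterating $\rho$. Its *branching* is the function
$$n\mapsto\sup\{|\rho(C)| : C\text{ has at most }n\text{ atoms}\}.$$
A *cover* of $C$ is a clause $D\succ C$ with no clause strictly in between. If $\rho$ is ideal, $\rho(C)$ contains an equivalent of every cover of $C$.

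As an example, take the predicates $places(\mathit{Customer},\mathit{Order})$, with key $\{2\}$, and $has(\mathit{Order},\mathit{Product})$. Let only *Product* be an OI type. The body
$$places(X,Y),\ has(Y,P_1),\ has(Y,P_2),\ places(X,Y'),\ has(Y',P_3)$$
says that a customer bought two different products together, and a third in the same or another order. It belongs to $\mathcal L^*(\mathcal B)$. It is outside the language of [11], because no key determines $Y$. Our problem is to find the least branching of an ideal operator for $\mathcal L^*(\mathcal B)$.

Throughout, $\log x$ means $\max(1,\log_2x)$, and $\log^{(j)}$ is its $j$-fold iterate. We put
$$\lambda_1(n)=\sqrt n,\qquad \lambda_d(n)=\log^{(d-1)}n\quad(d\ge2).$$
Implied constants may depend on the bias and on $d$.

## 3 THE DEPTH OF A BIAS

**Definition** A predicate is *anchored* if one of its keys has only OI positions. The *graph* of a bias is a bipartite multigraph on the free types and the unanchored predicates. Each free position of such a predicate is an edge joining the predicate to the type of the position.

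The bias is *hierarchical* if this graph is a forest whose components can be rooted at types so that every position leading from a predicate to a child is by itself a key.

We fix such roots. Each unanchored predicate then has one *parent position*, and its other free positions are *child positions*. In the example the graph is the path *Customer*, $places$, *Order*, $has$, rooted at *Customer*.

**Definition** An unanchored predicate is

- *single* if its parent position is by itself a key;
- *multiple* if each of its keys contains a child position;
- *indexed* otherwise, in which case some key consists of the parent position and one or more OI positions.

It is *wide* if it is not single, and it or a predicate below it has an OI position. The *depth* of the bias is the largest $d$ such that some downward path contains predicates $p_1,\ldots,p_d$, in this order, with $p_1,\ldots,p_{d-1}$ multiple and $p_d$ wide. If no predicate is wide, the depth is 0.

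In the example, $places$ is multiple and $has$ is indexed, so the depth is 2. Grouping customers into regions, by another predicate like $places$, gives depth 3. Continuing in this way gives every larger depth.

**Theorem 1** *Consider ideal operators for $\mathcal L^*(\mathcal B)$ under weak OI-subsumption.*

*(a) If $\mathcal B$ is hierarchical of depth 0, some ideal operator has polynomial branching.*

*(b) If $\mathcal B$ is hierarchical of depth $d\ge1$, every ideal operator has branching $2^{\Omega(n/\lambda_d(n))}$, and some ideal operator has branching $2^{O(n/\lambda_d(n))}$.*

*(c) If $\mathcal B$ is not hierarchical and has at least two constants of each free type, there is no ideal operator.*

Part (b) is our main result. Part (c) serves to exclude other rates.

## 4 MINIMAL OBSTRUCTIONS OF NESTED SETS

**Definition** Let $N_0$ be an infinite set of *colours*, ordered by equality. Let $N_{d+1}$ consist of the nonempty finite antichains of $N_d$, with $x\le y$ if every member of $x$ is below some member of $y$. Any nonempty finite subset of $N_d$ stands for the antichain of its maximal elements. The *size* $\|x\|$ is the number of occurrences of colours in $x$. An element of size 1 is *trivial*.

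An *obstruction* of $A\in N_{d+1}$ is an element of $N_d$ that is below no member of $A$. Let $M(A)$ be the set of nontrivial minimal obstructions of $A$, and let
$$f_d(m)=\max\{|M(A)| : A\in N_{d+1},\ \|A\|\le m\}.$$

"Below" always allows equality. For $d=1$, minimal obstructions are the minimal non-faces of a simplicial complex with facets $A$. For $d=2$, one can think of $A$ as a set of customers, each a set of orders, each a set of products.

If $x\le y$, every colour of $x$ occurs in $y$, so only finitely many elements lie below $y$. A trivial element is below $y$ exactly when its colour occurs in $y$. Hence the elements of $M(A)$ use only colours of $A$. Note also that $x\not\le t$ exactly when some member of $x$ is an obstruction of $t$.

**Theorem 2** *For every fixed $d\ge1$, $f_d(m)=2^{\Theta(m/\lambda_d(m))}$.*

The proof uses the following notion.

**Definition** Pairs $(c_i,t_i)\in N_h\times N_{h+1}$, for $1\le i\le k$, form a *matching of level $h$* if $c_j$ is an obstruction of $t_i$ exactly when $i=j$. The matching is *tight* if each $c_i$ is a minimal obstruction of $t_i$.

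In a matching the $c_i$ are pairwise incomparable, and so are the $t_i$. The first lemma is a nested form of the usual description of minimal transversals [1]. Kriegel's recursion for lower neighbours [3] has the same form.

**Lemma 1** *(a) If $\{c_1,\ldots,c_k\}\in M(A)$, there are $t_1,\ldots,t_k\in A$ such that the pairs $(c_i,t_i)$ form a tight matching.*

*(b) If the pairs $(c_i,t_i)$ form a tight matching, then $\{c_1,\ldots,c_k\}$ is a minimal obstruction of $\{t_1,\ldots,t_k\}$.*

**Proof** Put $x=\{c_1,\ldots,c_k\}$.

(a) Obtain $x_i$ from $x$ by replacing $c_i$ with all elements strictly below it. The result is nonempty because $x$ is nontrivial, and $x_i<x$. So $x_i\le t_i$ for some $t_i\in A$. Since $x\not\le t_i$, the element $c_i$ is an obstruction of $t_i$. The other $c_j$, and the elements strictly below $c_i$, are not.

(b) Clearly $x$ is an obstruction. Let $y\le x$ also be one. For each $i$, some member of $y$ is an obstruction of $t_i$. This member is below some $c_j$. Then $j=i$, and tightness makes the member equal to $c_i$. Hence $y=x$. ∎

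The iterated logarithms arise because a matching with many pairs needs large elements $t_i$.

**Lemma 2** *A matching of fixed level $h$ in which all $\|t_i\|\le s$ has at most $2^{O(s\log s)}$ pairs. If $h=1$, it has at most $2^{O(\sqrt s)}$ pairs.*

**Proof** Assume that there are $k\ge2$ pairs. Each $c_j$ is below a member of $t_1$ or $t_2$. So the set $W$ of colours in the $c_j$ has at most $2s$ elements. Write $t_i$ as a string of braces and colours, replacing all colours outside $W$ by one new symbol. This string determines which $c_j$ are obstructions of $t_i$, so the $k$ strings differ. They have length $O(s)$ over at most $2s+3$ symbols, which gives the first bound.

Now let $h=1$. Each $c_i$ is a set of colours, and each $t_i$ is a family of at most $s$ sets. For real $u$, let $\kappa(u)$ be the largest number of $c_j$ contained in one set of at most $u$ colours. Then $\kappa(\sqrt s)\le2^{\sqrt s}$, and $\kappa(u)=k$ for $u\ge2s$.

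Let $u\ge2\sqrt s$, put $r=2s/u\le u$, and fix a set $V$ of at most $u$ colours. Call a set $F$ *large* if $|F\cap V|>u/2$. Each $t_i$ has at most $r$ large members. For each $c_i\subseteq V$, pick one colour of $c_i\setminus F$ for every large $F\in t_i$. This gives a set $z_i\subseteq c_i$ of at most $r$ colours that lies in no large member of $t_i$. The number of possible sets $z_i$ is at most
$$\sum_{j\le r}\binom{|V|}{j}\le (u/r)^r(1+r/u)^{|V|}\le(\mathrm eu/r)^r .$$

Fix $i$, and consider any other $c_j\subseteq V$ with $z_j=z_i$. It lies in some $F\in t_i$. This $F$ contains $z_i$, so it is not large. Thus $c_j$ lies in one of at most $s$ sets $F\cap V$, each with at most $u/2$ colours. Therefore
$$\kappa(u)\le(\mathrm eu/r)^r\,\bigl(1+s\,\kappa(u/2)\bigr).$$

For $u=2^l\sqrt s$, the binary logarithm of the first factor is at most $(2l+1)2^{1-l}\sqrt s$. These bounds sum to $10\sqrt s$ over $l\ge1$. After $O(\log s)$ doublings we have $u\ge2s$. Hence $\log_2k\le11\sqrt s+O(\log^2s)$. ∎

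For the lower bound we need large tight matchings on few colours.

**Lemma 3** *For fixed $h\ge1$ and every integer $\ell\ge2$ there is a tight matching $(a_i,P_i)$ of level $h$ with $2^\ell$ pairs, in which each $P_i$ has at most $\ell$ members and size $O(\ell^2)$. The whole matching uses at most $2\ell$ colours if $h=1$, and $O(\log\ell)$ colours if $h\ge2$.*

**Proof** Given a tight matching $(c_j,t_j)$ with $2\ell$ pairs, form the pair
$$\bigl(\{c_j:j\in I\},\ \{t_j:j\in I\}\bigr)$$
for each $\ell$-element index set $I$. If $J\ne I$ and $i\in I\setminus J$, then $\{c_j:j\in J\}\le t_i$. Together with Lemma 1(b), this shows that the new pairs form a tight matching of the next level. There are $\binom{2\ell}{\ell}\ge2^\ell$ of them.

For $h=1$, apply this step to the pairs $(c,V\setminus\{c\})$, where $c$ ranges over a set $V$ of $2\ell$ colours. For $h=2$, apply it to $2\ell$ pairs of the level-1 matching with parameter $\lceil\log2\ell\rceil$. This uses $O(\log\ell)$ colours and gives size $O(\ell\log^2\ell)$. For each further level, replace every pair $(a,P)$ by $(\{a\},\{P\})$. ∎

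A *symmetry* of $G$ is a permutation of its colours that maps $G$ to itself. We keep track of symmetries because colours will later be variables.

**Lemma 4** *For fixed $d\ge1$ and large $m$ there is $G_d(m)\in N_{d+1}$ such that:*

- *it has size $O(m)$ and $O(\sqrt m)$ colours;*
- *it has $O(\sqrt m)$ members if $d=1$, and $O(m/\log m)$ members if $d\ge2$;*
- *it has a set of $2^{\Omega(m/\lambda_d(m))}$ minimal obstructions, each with at least two members, no two of which are related by a symmetry.*

**Proof** *Base.* Let $r=\lceil\sqrt m\rceil$ and
$$t_i=\{1,\ldots,2r\}\setminus\{2i-1,2i\}\qquad(1\le i\le r).$$
By Lemma 1(b), choosing one colour from each pair $\{2i-1,2i\}$ gives a minimal obstruction of $\{t_1,\ldots,t_r\}$. This is the example of [3].

To obtain $G_1(m)$, add the members $\{j,z_1,\ldots,z_{2r+j}\}$ for $1\le j\le2r$, where the $z_l$ are new colours. The $2^r$ obstructions remain obstructions, and therefore remain minimal. A symmetry fixes each added member, because its size is unique. It also preserves $\bigcup_it_i=\{1,\ldots,2r\}$. So it fixes every colour $j\le2r$.

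*Step from $d$ to $d+1$.* Put $\ell=\lceil\log m\rceil$ and $k=\lceil m/\ell^2\rceil\le2^\ell$. Let $G=G_d(\ell^2)$ have colour set $W$. Take $k$ pairs $(a_i,P_i)$ of level $d$ from Lemma 3, on a colour set $V$ disjoint from $W$.

Let $\top_V\in N_d$ be $V$ enclosed in $d-1$ further pairs of braces. It has size $|V|$ and is above every element of $N_d$ with colours in $V$. Define $\top_W$ likewise, and put
$$t_i=\{y\cup\top_W:y\in P_i\}\ \cup\ \{\top_V\cup y:y\in G\},\qquad G_{d+1}(m)=\{t_1,\ldots,t_k\}.$$
We have
$$\|t_i\|\le\|P_i\|+|P_i|\,|W|+\|G\|+|G|\,|V|=O(\ell^2).$$
Here $|W|=O(\ell)$. The last term is $O(\ell)\cdot O(\ell)$ if $d=1$, and $O(\ell^2/\log\ell)\cdot O(\log\ell)$ otherwise. So $G_{d+1}(m)$ has size $O(m)$, at most $k$ members and $O(\log m)$ colours.

Let $a,g\in N_d$ have colours in $V$ and $W$ respectively. Then $a\cup g$ is an obstruction of $t_i$ exactly when $a$ is an obstruction of $P_i$ and $g$ is one of $G$. Neither $a$ nor $g$ alone is an obstruction of $t_i$. Every element below $a\cup g$ has the form $a'$, $g'$ or $a'\cup g'$, with $a'\le a$ and $g'\le g$.

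It follows that, for every choice of $g_1,\ldots,g_k\in M(G)$, the pairs $(a_i\cup g_i,t_i)$ form a tight matching. By Lemma 1(b) we obtain
$$|M(G)|^k=2^{\Omega(k\ell^2/\lambda_d(\ell^2))}=2^{\Omega(m/\lambda_{d+1}(m))}$$
different minimal obstructions, each with $k\ge2$ members. There are at most $2^{O(\log m\log\log m)}$ symmetries, so keeping one obstruction from each orbit preserves the bound. ∎

**Proof of Theorem 2** Lemma 4 gives the lower bound. We prove the upper bound by induction on $d$. Let $\|A\|\le m$ and $x=\{c_1,\ldots,c_k\}\in M(A)$, and take $t_1,\ldots,t_k$ from Lemma 1(a).

*The case $d=1$.* Here $k\ge2$, and each colour of $x$ lies in at least $k-1\ge k/2$ members of $A$. At most $2m/k$ colours have this property. Hence
$$f_1(m)\le\sum_{k\ge2}\frac{(2m/k)^k}{k!}\le\sum_{k\ge0}\frac{(2m)^k}{(k!)^2}\le \mathrm e^{2\sqrt{2m}} .$$

*The case $d\ge2$.* Put $s=\varepsilon\log^2m$ if $d=2$, for a small constant $\varepsilon>0$, and $s=\sqrt{\log m}$ if $d\ge3$. In both cases $\lambda_{d-1}(s)=\Theta(\lambda_d(m))$. By Lemma 2, for large $m$ at most $\sqrt m$ indices have $\|t_i\|\le s$. We split $x$ into three parts and count the possibilities for each.

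1. *Trivial members.* Suppose there are $k_0$. Each of the corresponding $t_i$ contains $k_0-1$ of their colours, so $k_0(k_0-1)\le m$. These colours occur in $A$. So there are at most $(m+1)^{\sqrt m+1}$ possibilities.

2. *Nontrivial members with $\|t_i\|\le s$.* These are at most $\sqrt m$ elements of the union of the sets $M(t)$ over $t\in A$ with $\|t\|\le s$. By induction the union has at most $m2^{O(s)}$ elements. This gives $2^{O(\sqrt m\log^2m)}$ possibilities.

3. *Nontrivial members with $\|t_i\|>s$.* This part is obtained by choosing at most one element of $M(t)$ for each $t\in A$ with $\|t\|>s$. By induction, the number of possibilities is at most
$$\prod_{t}\bigl(1+f_{d-1}(\|t\|)\bigr)\le2^{O\left(\sum_t\|t\|/\lambda_{d-1}(s)\right)}\le2^{O(m/\lambda_d(m))}.$$

Since $\sqrt m\log^2m=o(m/\lambda_d(m))$, the product of the three counts is $2^{O(m/\lambda_d(m))}$. ∎

## 5 FROM NESTED SETS TO CLAUSES

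Until the proof of part (c), the bias is hierarchical. In a clause, a free term occupies a child position of at most one atom, since its type has at most one parent edge and that position is a key. So the free terms and unanchored atoms form a forest of bounded height. In any such forest, two different atoms can agree on a key only if they have the same parent and the key has no child position.

**Definition** Fix a finite set $O$ of OI terms. A *$\tau$-tree* is a possibly empty set of unanchored atoms that satisfies the keys, has its OI terms in $O$, and forms one tree of variables with a root of type $\tau$. We write $T\le T'$ if a substitution that fixes $O$ maps $T$ into $T'$ and root to root. An *obstruction* of a set of $\tau$-trees is a $\tau$-tree below none of them.

A *$p$-branch* is a tree with exactly one atom at its root, of predicate $p$. We write it as $p[o;T_1,\ldots,T_r]$, where $o$ is the tuple of OI terms of that atom and the $T_j$ are the trees at its child positions.

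We have $T\le T'$ exactly when every branch at the root of $T$ is below one at the root of $T'$. Two branches are compared childwise if their predicates and tuples agree, and are incomparable otherwise.

Any two $\tau$-trees have a greatest lower bound $T\wedge T'$. It has a branch $p[o;T_1\wedge T_1',\ldots,T_r\wedge T_r']$ for each pair of branches of $T$ and $T'$ with the same $p$ and $o$. It satisfies the keys, because two sibling atoms agreeing on a key would come from the same atom of $T$ and the same atom of $T'$.

**Lemma 5** *Every clause with at most $k$ OI terms is equivalent to one whose size is bounded by a computable function of $k$. The same holds for trees.*

**Proof** The number of anchored atoms is bounded in terms of $k$. Mark the free constants, the free terms of anchored atoms, and all their ancestors. This marks a bounded part of the forest. Working upward from the leaves, keep only one of any unmarked sibling branches that differ just in the names of free variables. Do the same for whole unmarked trees. This preserves equivalence. Induction on the height bounds the number and size of the remaining branches. ∎

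For a free term $v$ of $C$, let $C_v$ be the tree below $v$, with its free constants replaced by distinct variables.

**Lemma 6** *Let $C$ be reduced, and let $O$ be its set of OI terms. Every cover of $C$ is equivalent to one of the following:*

*(i) the most general instance of $C$ that satisfies the keys and identifies a given variable with a given other term of $C$ or constant;*

*(ii) $C$ with one atom added;*

*(iii) $C\cup T$, where $T$ has new free variables and is a minimal obstruction of a nonempty set $\{C_v:v\text{ has type }\tau\}$;*

*(iv) $C\cup T$, where $T$ is a minimal obstruction of some $\{C_v\}$, has its root replaced by $v$, and otherwise has new free variables.*

**Proof** Since $C$ is reduced, every substitution witnessing $C\preceq C$ permutes its variables. So $C$ is not equivalent to a clause with fewer variables. Also, if $C\subseteq E\preceq C$, then $E$ *retracts* to $C$: some witness of $E\preceq C$ fixes all terms of $C$.

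Let $D$ be a cover, and let $\theta$ witness $C\preceq D$. Suppose that $\theta$ identifies a variable with another term of $C$ or with a constant. Unify this pair, and keep unifying atoms that agree on a key; this is the chase [8]. As $D$ satisfies the keys, $\theta$ unifies every pair encountered. So the process ends with a substitution $\sigma$ such that $\theta=\sigma\theta$. Then $C\prec C\sigma\preceq D$, which is case (i).

Otherwise we may assume $C\subseteq D$. If $C\cup\{\alpha\}$ fails to retract to $C$ for some $\alpha\in D\setminus C$, we are in case (ii).

Suppose that all these clauses retract. Then the OI terms and constants of each $\alpha\in D\setminus C$ occur in $C$. Moreover, no key of $\alpha$ is filled with terms of $C$, since $\alpha$ would agree on that key with its image in $C$. So $\alpha$ is unanchored and has new variables in all child positions.

Thus $D\setminus C$ splits into whole trees with new roots and branches rooted at terms $v$ of $C$. These pieces share no new variable. As $D$ does not retract to $C$, there is a piece $Q$ for which $C\cup Q$ does not retract. This says that $Q$ is an obstruction of the set in (iii) or (iv), respectively. The set in (iii) is nonempty because a root atom of $Q$ maps into $C$.

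By Lemma 5 there is a minimal obstruction $T\le Q$. Attach $T$ in place of $Q$. A key violation between $T$ and $C$ could only involve a root atom of $T$ in case (iv), on a key without child positions. That atom has the predicate and OI terms of the root atom of $Q$, so $D$ would violate the key too. Hence $C\cup T$ satisfies the keys, and $C\prec C\cup T\preceq D$. ∎

The repeated unification in (i) is needed even in the language of [11]. Take one predicate $f$ with key $\{1\}$, no OI positions, constants $a,b$, and
$$C=\{f(a,X),f(X,U),f(U,X),f(b,Y),f(Y,V),f(V,Y)\}.$$
The instance $C\{Y/X,V/U\}$ satisfies the key, but either identification alone violates it. The operator printed in [11] substitutes one variable at a time and does not reach this instance. Closing each substitution under the keys removes the problem and keeps the branching polynomial.

**Lemma 7** *Let the bias have depth $d$, let $n\ge2$ and $|O|\le n$, and let $\mathcal A$ be a nonempty set of $\tau$-trees with at most $n$ atoms in total. Up to equivalence, $\mathcal A$ has at most $n^{O(1)}$ minimal obstructions if $d=0$, and at most $f_d(O(n))+n^{O(1)}$ if $d\ge1$.*

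**Proof** If $d=0$, every predicate at or above one with an OI position is single. A tree then has $O(1)$ OI terms. By Lemma 5 there are only $n^{O(1)}$ inequivalent trees.

Let $d\ge1$. Add $\emptyset$ to $N_h$ as a least element. Meets then exist: for $h=1$ they are intersections, and for $h>1$ the meet of $x$ and $y$ consists of the nonempty meets of their members. Call a class of trees *$h$-flat* if it has a map $\varphi$ to $N_h\cup\{\emptyset\}$, using $n^{O(1)}$ colours in all, such that
$$T\le T'\iff\varphi(T)\le\varphi(T'),\qquad\varphi(T\wedge T')=\varphi(T)\wedge\varphi(T'),\qquad\|\varphi(T)\|=O(|T|).$$

An $h$-flat class is $(h+1)$-flat: enclose each nonempty code in braces. A product of $h$-flat classes is $h$-flat: use disjoint colours and take unions of codes.

Let $X_p$ be the class of trees whose root atoms all have predicate $p$. The class of $\tau$-trees is the product of the $X_p$ over the children $p$ of $\tau$. Let $\delta(p)$ be the depth computed from $p$ and the predicates below it. We show, from the leaves upward, that $X_p$ is $\max(1,\delta(p))$-flat.

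*No predicate strictly below $p$ is wide.* As above, a $p$-branch has $O(1)$ OI terms. There are therefore $n^{O(1)}$ equivalence classes of $p$-branches, and $O(1)$ classes below any given branch. Use these classes as colours, and let $\varphi(T)$ be the set of classes below $T$. This shows that $X_p$ is 1-flat.

*Some predicate strictly below $p$ is wide.* Let $h\ge1$ be the largest $\delta(q)$ with $q$ strictly below $p$. By induction, the trees at the child positions are $h$-flat. For $\beta=p[o;T_1,\ldots,T_r]$, let $\psi(\beta)\in N_h$ be the union of the codes of the $T_j$ and one trivial element serving as a marker. Use disjoint colours for the marker and the different positions, and a separate copy of all colours for each tuple $o$.

Then $\psi$ preserves and reflects the order on branches. Also, $\psi(\beta)\wedge\psi(\beta')$ equals $\psi(\beta\wedge\beta')$ if the tuples agree, and $\emptyset$ otherwise.

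- If $p$ is multiple, then $\delta(p)=h+1$. Let $\varphi(T)$ be the set of all $\psi(\beta)$ over the branches $\beta$ at the root of $T$.
- Otherwise $\delta(p)=h$, and some key has no child position. The branches at the root of $T$ then have different tuples. Let $\varphi(T)$ be the union of their codes $\psi(\beta)$.

Both maps have the required properties. So the $\tau$-trees are $d$-flat.

Let $A$ be the set of nonempty codes of trees in $\mathcal A$. It has size $O(n)$. For each minimal obstruction $T$ of $\mathcal A$, choose a minimal obstruction $x_T\le\varphi(T)$ of $A$; if $A$ is empty, choose any trivial element below $\varphi(T)$. If $x_T=x_{T'}$, then $x_T\le\varphi(T\wedge T')$. So $T\wedge T'$ is an obstruction of $\mathcal A$, and $T$ and $T'$ are equivalent by minimality. There are at most $f_d(O(n))$ nontrivial and $n^{O(1)}$ trivial candidates for $x_T$. ∎

**Proof of Theorem 1** *Upper bounds.* Let $\rho(C)$ contain one representative of each class of covers of $C$. By Lemma 6, a cover has only $O(1)$ more OI terms than $C$. So Lemma 5 makes $\rho(C)$ finite and computable by exhaustive search.

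The number of OI terms never decreases along $\preceq$. By Lemma 5, every interval of the order therefore has finitely many equivalence classes. Each proper specialization is thus reached by a chain of covers, and $\rho$ is ideal.

To count the covers of a clause with at most $n$ atoms, we may assume that it is reduced. Cases (i) and (ii) of Lemma 6 give polynomially many. Cases (iii) and (iv) involve $O(n)$ sets of trees, each with at most $n$ atoms in total, over $O(n)$ OI terms. Lemma 7 and Theorem 2 give part (a) and the upper bound in (b).

*Lower bound.* Take $p_1,\ldots,p_d$ as in the definition of depth. Choose a predicate $q$ at or below $p_d$ that has an OI position, taking $q=p_d$ if $p_d$ is indexed. Consider the path from $p_1$ to $q$, and let $\tau$ be the parent type of $p_1$. By maximality of $d$, the other predicates on this path are not multiple if they precede $p_d$, and are single if they follow it.

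We encode $x\in N_d$ by a $\tau$-tree $[x]$ that follows this path and branches only at $p_1,\ldots,p_d$. The root has one $p_1$-atom for each member $y$ of $x$. Below that atom, a single chain of atoms leads to a variable with one $p_2$-atom for each member of $y$, and so on. Each occurrence of a colour $c$ ends in a $q$-atom, whose OI positions hold a tuple of distinct variables reserved for $c$. Every other predicate on the path has one fixed tuple of distinct OI variables reserved for it. All remaining positions hold new variables.

Siblings of a multiple predicate differ on every key. If $p_d$ is indexed, its siblings agree only in the parent position, which is not a key. So $[x]$ satisfies the keys. It has $O(\|x\|)$ atoms, and $[x]\le[y]$ exactly when $x\le y$.

Let $G=G_d(m)$, and let $X$ be the set of obstructions given by Lemma 4. Let $C$ be the union of the trees $[t]$ for $t\in G$, with disjoint free variables. For $x\in X$ put $C_x=C\cup[x]$, again with new free variables. All these clauses have the same set $O$ of OI terms. We claim:

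> (∗) A nonempty tree $T$ that maps into $[x]$ with $O$ fixed is equivalent to $[x]$ or maps into $C$ with $O$ fixed.

Suppose first that the root of $T$ does not have type $\tau$. Then $T$ maps into $[\{y\}]$ for one member $y$ of $x$. Since $x$ has at least two members, $\{y\}<x$. So $\{y\}$ is below a member of $G$.

Now let the root have type $\tau$. If $T$ has no $q$-atom, it maps into every $[t]$. Otherwise, delete all atoms that are not on a path from the root to a $q$-atom. The deleted parts fold onto the remaining paths, so this preserves equivalence. The keys allow the remaining tree to branch only at $p_1,\ldots,p_d$. It is therefore equivalent to $[y]$ for some $y\le x$. By minimality, $y=x$ or $y$ is below a member of $G$. This proves (∗).

For a union $E$ of disjoint trees, let ${\downarrow}E$ be the finite set of classes of nonempty trees that map into $E$ with $O$ fixed. Then $E$ maps into $E'$ with $O$ fixed exactly when ${\downarrow}E\subseteq{\downarrow}E'$. Permuting $O$ does not change $|{\downarrow}E|$. By (∗), and because $x$ is an obstruction,
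$$|{\downarrow}C_x|=|{\downarrow}C|+1.$$
In particular $C\prec C_x$.

Suppose $C\preceq D\preceq C_x$. Then $D$ has no constants or anchored atoms, and has exactly $|O|$ OI terms. Rename these so that the second subsumption fixes $O$. The first acts as a permutation $\pi$ of $O$, and
$${\downarrow}(C\pi)\subseteq{\downarrow}D\subseteq{\downarrow}C_x .$$
One inclusion is an equality, so $D\sim C$ or $D\sim C_x$. Thus every $C_x$ is a cover of $C$.

It remains to bound how many of these covers are equivalent. Let $I$ be the set of elements of $N_d$ below members of $G$, and fix $x\in X$. If $C_x\sim C_{x'}$, a witness of $C_x\preceq C_{x'}$ maps $q$-atoms to $q$-atoms and so induces a permutation $\pi'$ of the colours. It maps $I\cup\{x\}$ into, and hence onto, $I\cup\{x'\}$. The preimage of $x'$ is maximal in $I\cup\{x\}$, so it belongs to $G\cup\{x\}$.

Suppose that $x'$ and $x''$ have the same preimage under their permutations $\pi'$ and $\pi''$. Then $\pi''\circ\pi'^{-1}$ maps $x'$ to $x''$ and $I$ onto $I$. It is a symmetry of $G$, so $x'=x''$. Hence $C$ has at least
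$$|X|/(|G|+1)=2^{\Omega(m/\lambda_d(m))}$$
inequivalent covers. As $C$ has $O(m)$ atoms, this completes (b).

*Nonexistence.* We adapt the use of growing cycles from [5, 10]. First we find a closed walk in the graph of the bias that never reverses at a predicate, and reverses at a type only along a position that is not by itself a key.

If the graph has a cycle, we take that cycle. Otherwise, each non-key position cuts its component in two; consider the side containing its type. Suppose that within each component these subtrees intersect pairwise. Then they have a common node. If this node is a predicate, each of its free positions is a key, and any adjacent type is also a common node. Rooting at common types would make the bias hierarchical. So two subtrees in one component are disjoint, and we walk back and forth along the path that joins them.

Repeat the walk so that one *round* has $L\ge3$ visits to predicates. A *chain* has one atom for each visit. Consecutive atoms share a variable at the positions given by the walk. The atom for visit $j$ has a tuple of distinct OI variables reserved for $j\bmod L$, and its other positions hold new variables. Let $Z_k$ be a chain of $k$ rounds closed into a cycle. Two of its atoms agree in a free position only at a reversal, and then agree nowhere else. So $Z_k$ satisfies the keys. We distinguish two cases.

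- The walk reverses along a position of a predicate without OI positions. Start the round at that reversal. Let $C$ be two copies of $Z_1$ with disjoint free variables, whose starting variables are replaced by different constants $a$ and $b$. Let $E_k$ be $C$ together with a chain of $k$ rounds from $a$ to $b$. The atoms meeting at a constant agree only in a non-key position, so the keys hold. The constants are connected through free terms in $E_k$ but not in $C$. Hence $C\prec E_k$.

- Otherwise let $C=Z_2$ and $E_k=C\cup Z_k$ for odd $k$, with disjoint free variables. If $E_k\preceq C$, a power of the witness fixes all OI variables. It maps the cycle $Z_k$ to a closed walk through the atoms and free variables of $Z_2$. This walk does not reverse at an atom, since it enters and leaves by different positions. It does not reverse at a variable, since the two incidences differ in predicate, position or OI tuple. So it passes through a multiple of $2L$ atoms, which is impossible for odd $k$. Hence $C\prec E_k$.

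In both cases, if one of the $kL$ added atoms is removed, the others wrap around the cycles of $C$. So every $D$ with $C\prec D\preceq E_k$ has at least $kL$ atoms. An ideal operator would have such a $D$ in $\rho(C)$ for arbitrarily large $k$, contradicting finiteness. ∎

## 6 APPLICATIONS IN ILP ALGORITHMS

Theorem 1 lets a user find the cost of a bias before the search starts. In the graph example of [11], the edge predicate $e(G,V_1,V_2,L)$ is anchored. Only the declaration of $is(L,K)$ matters, which puts a label $L$ in a class $K$. We give labels and classes different types, with labels free. Table 1 lists three declarations, followed by our example from Section 2.

| Bias | Depth | Optimal branching |
|---|---|---|
| $is$ has key $\{1,2\}$, classes are free | not hierarchical | no ideal operator |
| $is$ has key $\{1\}$, classes are free | 0 | polynomial |
| $is$ has key $\{1,2\}$, classes are OI | 1 | $2^{\Theta(\sqrt n)}$ |
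| customers, orders, OI products | 2 | $2^{\Theta(n/\log n)}$ |
| regions, customers, orders, OI products | 3 | $2^{\Theta(n/\log\log n)}$ |

**Table 1.** Ideal refinement of all clauses that satisfy the keys. The first row assumes two constants of each free type.

The results also apply to concept learning in $\mathcal{EL}$, where covers are called lower neighbours.

**Corollary** *Fix $d\ge1$. Consider $\mathcal{EL}$ concepts of size at most $n$ and role depth at most $d$, over signatures of at most $n$ names and with empty TBox. The maximum number of inequivalent lower neighbours of such a concept is $2^{\Theta(n/\lambda_d(n))}$.*

**Proof** Take free types $\tau_1,\ldots,\tau_d$ and OI types for role names and concept names. Use predicates $edge_i(\tau_i,\mathit{role},\tau_{i+1})$ with key $\{3\}$ for $i<d$, and $label_i(\tau_i,\mathit{name})$ for $i\le d$. This bias has depth $d$. With $O$ the signature, its $\tau_1$-trees are the concepts of role depth less than $d$. By the structural characterization of subsumption [3, Section 2.6], $T\le T'$ means that $T$ subsumes $T'$.

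A lower neighbour of $C$ is equivalent to $C\sqcap A$ for a concept name $A$, or to $C\sqcap\exists r.F$, where $F$ subsumes no $r$-successor of $C$. Replacing $F$ by a more general concept with this property gives the same neighbour. If $C$ has no $r$-successor, take $F=\top$. If $F$ has role depth at least $d$, replace it by one of its paths of $d$ roles, for which there are at most $n^d$ choices. Otherwise replace it by a minimal obstruction of the $r$-successors. Lemma 7 and Theorem 2 give the upper bound.

For the lower bound, let $C$ be the conjunction of the concepts $\exists r.[t]$ for $t\in G_d(m)$. By (∗), $C\sqcap\exists r.[x]$ is a lower neighbour of $C$ for each $x\in X$. These neighbours are inequivalent, because different minimal obstructions are incomparable. ∎

## 7 CONCLUSIONS

We have determined what ideal refinement under weak Object Identity costs when clauses need only satisfy the primary keys. With two constants of each free type, the polynomial branching of [11] survives exactly for hierarchical biases of depth 0. The other hierarchical biases form an infinite sequence of growth rates, in which each level of nesting beyond the second adds one logarithm to the denominator of the exponent.

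Our upper bounds count refinements and do not bound the time needed to generate them. Our lower bounds persist in every sublanguage that contains the forests used in the proof. Mode declarations can exclude these forests, and we have not determined which rates occur for languages defined by modes or by foreign keys.
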